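# The Communication Complexity of Distributed Multi-User Secret Sharing with Long Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dealer conveys an independent secret to each of $m$ users through $n$ storage nodes. Every user reads a subset of the nodes, chosen by the designer, and must learn nothing about the other secrets. Soleymani and Mahdavifar studied the minimum download for secrets of one symbol. It is about $k$ symbols per user, where $k$ is the least integer with $\binom nk\ge m$. We determine the minimum for secrets of $\ell$ symbols, up to an absolute constant factor, for all feasible $n$, $m$ and $\ell$. Writing $m=2^{(1-\rho)n}$, it is $\Theta\big(k+\ell\rho^{-1}\log_2(2/\rho)\big)$ symbols per user. For every fixed $0<\rho<1$, long secrets therefore reduce the download per secret symbol from $\Theta(n)$ to a constant. We also find the leading constant in two regimes. The optimal download per secret symbol tends to $1$ when $\rho\to1$. It equals $(1+o(1))\log_2(1/\rho)/(2\rho)$ when $\rho\to0$ and $\rho n/\log n\to\infty$, which is half of what Gilbert–Varshamov codes give. The construction lets each user weight its nodes in its own way, and thereby meets a sphere-packing type bound to first order. In both regimes the asymptotically optimal download is attained together with perfect secrecy and storage overhead $1+o(1)$.

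**Index Terms**—Secret sharing, distributed storage, communication complexity, Sperner families

## I. Introduction

Secret sharing [1], [2] spreads a secret over several parties so that only designated sets of them can recover it. Soleymani and Mahdavifar [3] introduced a multi-user version for distributed storage, in which many users share the same nodes and each user is an eavesdropper on all the others. They showed that $n$ nodes can serve $m$ users if and only if $m\le\binom n{\lfloor n/2\rfloor}$, and they asked how much storage and how much communication this takes.

The storage question has since been answered for every given access structure and for secrets of arbitrary length [4], [5]. To our knowledge, communication has been optimized only under the assumption that each contacted node sends at least as much data as a whole secret [3], [6]. A user should then contact as few nodes as possible. With exponentially many users, the average user still downloads $\Theta(n)$ times the size of its secret.

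A stored secret is usually a file, and a node can send much less than a file. In this paper, we determine the communication complexity without the above assumption. The answer has a different order of magnitude, and it calls for different protocols.

### A. System model

There are a dealer, $n$ storage nodes and $m\ge2$ users. The secrets $s_1,\dots,s_m$ are independent and uniform in $\mathbb F_q^\ell$. Let $[n]=\{1,\dots,n\}$.

**Definition 1.** A *distributed secret sharing protocol* (DSSP) consists of the following.

1. An access set $A_j\subseteq[n]$ for each user $j$.
2. A possibly randomized encoder that maps the secrets to node contents $y_1,\dots,y_n$, which are vectors of fixed lengths over $\mathbb F_q$.
3. For each $i\in A_j$, a function of $y_i$ with values in $\mathbb F_q^{c_j(i)}$, which user $j$ downloads. We put $c_j(i)=0$ for $i\notin A_j$.
4. For each user $j$, a decoder that recovers $s_j$ from its downloads without error.

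None of these maps needs to be linear. Secrecy is required against the entire content $y_{A_j}$ of a user's nodes. The DSSP is *weakly secure* if $y_{A_j}$ is independent of $s_{j'}$ for all $j'\ne j$. It is *perfectly secure* if, for all $j$, $y_{A_j}$ is independent of the tuple $(s_{j'})_{j'\neq j}$.

The *communication complexity* and the *normalized download* are
$$C=\sum_{j,i}c_j(i),\qquad D=\frac{C}{m\ell}.$$
The *storage overhead* SO is the number of stored symbols divided by $m\ell$. Let $C^*=C^*(n,m,\ell)$ be the minimum of $C$ over all fields and all weakly secure DSSPs, including the choice of access sets. Lemma 1 shows that perfect secrecy gives the same minimum. The optimum for long secrets is
$$D^*=D^*(n,m)=\inf_{\ell\ge1}\frac{C^*(n,m,\ell)}{m\ell}.$$
The problem of [3] is the case $\ell=1$.

Logarithms are to base $2$, and $h$ is the binary entropy function. Put $N=\binom n{\lfloor n/2\rfloor}$. We always assume $2\le m\le N$ and write
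$$R=\frac{\log m}{n},\qquad \rho=1-R,\qquad k=\min\Big\{i:\binom ni\ge m\Big\}.$$
We also use $\Delta=\rho n$, $\lambda=\log(1/\rho)$ and $\Lambda=\log(N/m)$. Since $2^n/(n+1)\le N\le\min\{2^{n-1},2^n/\sqrt n\}$,
$$\Delta\ge\max\{1,\tfrac12\log n\},\qquad \Lambda+1\le\Delta\le\Lambda+\log(n+1).\tag{1}$$

### B. Main Results

For all $n$, $m$ and $\ell$, we prove that
$$\frac{C^*}{m}=\Theta\Big(k+\frac{\ell}{\rho}\log\frac2\rho\Big)$$
with absolute constants (Theorem 11). For long secrets we obtain the following sharper results. The middle column is the optimum of [3].

| Regime | $C^*/m$ for $\ell=1$ | $D^*$ |
|---|---|---|
| $R\to0$ | between $k-1$ and $k$ | $1+O(\sqrt R)$ |
| $R$ fixed in $(0,1)$ | $\Theta(n)$ | $\Theta(1)$ |
| $\rho\to0$ and $\rho n/\log n\to\infty$ | $\sim n/2$ | $\sim\log(1/\rho)/(2\rho)$ |
| $m=Nn^{-\gamma+o(1)}$, $\gamma>0$ not an integer | $\sim n/2$ | $\sim n/(2\lceil\gamma\rceil)$ |

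The third row is the main contribution. The natural protocol takes the access sets from a constant-weight code and downloads the same amount from every node. With Gilbert–Varshamov codes this costs twice the optimum. To reach the optimum in this way for small fixed $\rho$, one would need binary codes whose redundancy meets the Hamming bound to first order, and we know of no such codes.

Our construction (Theorem 5) allows access sets to be close to each other. It ensures instead that all access sets close to $A$ omit only nodes from one small part of $A$. The user can afford to download more from that part.

The savings need almost no extra storage. Under weak secrecy, the exact optimum $C^*$ is always attained with $\mathrm{SO}\le1+n/m$ (Theorem 13). Under perfect secrecy, the first and third rows are attained asymptotically with $\mathrm{SO}\to1$ (Theorem 15). For fixed $R\in(0,1)$ we give explicit bounds (Proposition 12), but we do not determine the leading constant.

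### C. Coset Coding and Related Works

We use the coset code of Ozarow and Wyner [9]. For $\ell\le c\le q$, let $H$ be an $\ell\times c$ Vandermonde matrix over $\mathbb F_q$, so that any $\ell$ of its columns are independent. A uniform secret $s\in\mathbb F_q^\ell$ is encoded as a uniformly random solution $x$ of $Hx=s$. Then $x$ is uniform in $\mathbb F_q^c$, and $s$ remains uniform given any $c-\ell$ or fewer coordinates of $x$.

For a single secret, it is well known that contacting more nodes reduces the download [7], [8]. In the multi-user problem, larger access sets also overlap more, and this limits the gain. Khalesi, Mirmohseni and Maddah-Ali [4] and Wu, Liu and Kang [5] found the storage capacity regions of a given access structure under weak and perfect secrecy, respectively. The converse part of our Lemma 1 is their set-difference bound, applied to downloads. The work [6] extends the scalar analysis of [3] to several secrets per user.

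Our lower bounds count *own subsets*, a method from the theory of cover-free families [12], [13]. The closest count is that of Alon and Holzman [14, Theorem 5.2] for one-sided focal families. Corollary 8 shows that their resulting exponential bound is tight to first order for large focal families. The random ordering in Lemma 4 is adapted from the metric partitioning method of Calinescu, Karloff and Rabani [16]. The upper bound in the last row of the table also follows from the codes of Graham and Sloane [17].

## II. DSSPs and Weighted Sperner Families

In this section, we reduce the problem to one in extremal set theory. For a function $c$ on $[n]$, write $c(E)=\sum_{i\in E}c(i)$ and $|c|=c([n])$.

**Definition 2.** A *weighted family* is a list of pairs $(A_j,c_j)$, $j\in[m]$, where $A_j\subseteq[n]$ and $c_j:[n]\to\mathbb Z_{\ge0}$ vanishes outside $A_j$. It is *$\ell$-separated* if
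$$c_j(A_j\setminus A_{j'})\ge\ell\qquad\text{for all }j\ne j'.\tag{2}$$
The *cost* of member $j$ is $|c_j|$.

**Lemma 1.** The access sets and downloads of a weakly secure DSSP form an $\ell$-separated family. Conversely, every $\ell$-separated family arises from a perfectly secure DSSP with $\mathrm{SO}=D$, over any field with $q\ge\max_j|c_j|$.

*Proof.* Fix a value of $y_{A_{j'}}$. By weak secrecy, $s_j$ still takes $q^\ell$ values. It is now determined by the $c_j(A_j\setminus A_{j'})$ symbols that user $j$ downloads from outside $A_{j'}$. This proves (2).

For the converse, note that $|c_j|\ge\ell$ because $m\ge2$. Encode each $s_j$ independently into a word $x_j$ of length $|c_j|$ by coset coding, and place $c_j(i)$ of its coordinates at node $i$. User $j$ downloads $x_j$ and decodes. By (2), user $j'$ misses at least $\ell$ coordinates of every $x_j$ with $j\ne j'$. The words are independent, so the other secrets are jointly uniform given $y_{A_{j'}}$. Exactly $C$ symbols are stored. ∎

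Thus $C^*/m$ is the least average cost of an $\ell$-separated family with $m$ members. Deleting the most costly member shows that $C^*/m$ is nondecreasing in $m$. Multiplying all weights by an integer gives
$$C^*(n,m,\ell)\le\lceil\ell/\ell_0\rceil\,C^*(n,m,\ell_0).\tag{3}$$

**Example II.1.** Index $n=1024$ nodes by $\mathbb F_{32}^2$. Take as access sets the graphs of the $m=2^{30}$ polynomials of degree at most $5$, with unit weights. Two graphs share at most $5$ points, so the family is $27$-separated and $D=32/27<1.19$. Here $k=4$, so Lemma 2 below gives $D\ge3$ when $\ell=1$.

## III. Lower Bounds on the Communication Complexity

Fix an $\ell$-separated family. A set $T\subseteq A_j$ is an *own subset* of member $j$ if it lies in no $A_{j'}$ with $j'\ne j$. We use two facts.

- By (2), $T\subseteq A_j$ is an own subset whenever $c_j(A_j\setminus T)<\ell$.
- An own subset of one member is never contained in an own subset of another member.

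Recall that a Sperner family is a family in which no set contains another. It has at most $N$ members [10]. If it has at least $\binom ni$ members, where $i\le n/2$, then their average size is at least $i$ [11].

**Lemma 2.** We have $C^*/m\ge\max\{\ell,\,k+\ell-2\}$.

*Proof.* Each cost is at least $\ell$. Remove $\ell-1$ units of weight from $c_j$, and let $T_j$ be the support of what remains. Then $T_j$ is an own subset and $|T_j|\le|c_j|-\ell+1$. The sets $T_j$ form a Sperner family with $m>\binom n{k-1}$ members, so their average size is at least $k-1$. ∎

**Lemma 3.** For every integer $t\ge1$,
$$\frac{C^*}{m}\ge\Big\lceil\frac\ell t\Big\rceil\left[\Big(\frac12-\sqrt\rho\Big)n-t\Big(\frac{2N}{m}\Big)^{1/t}\right].\tag{4}$$

*Proof.* Call $i\in A_j$ *light* if $c_j(i)<\ell/t$, and let $a_j$ be the number of light nodes of $A_j$. Then
$$|c_j|\ge\lceil\ell/t\rceil\,(|A_j|-a_j).\tag{5}$$

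Deleting any $t$ light nodes from $A_j$ leaves an own subset. For a fixed $j$, these subsets are distinct and have equal size. Over all $j$ they therefore form a Sperner family, and $\sum_j\binom{a_j}t\le N$. Every integer $a\ge0$ satisfies $(a/t)^t\le\binom at+1$, so the average of $(a_j/t)^t$ is at most $2N/m$. By convexity, the average of $a_j$ is at most $t(2N/m)^{1/t}$.

Let $pn$ be the average of $|A_j|$. The access sets are distinct, so the indicator vector of a uniformly chosen one has entropy $\log m$. Subadditivity and concavity give
$$1-\rho\le h(p)\le1-(\tfrac12-p)^2.$$
Hence $p\ge\frac12-\sqrt\rho$. Averaging (5) gives (4). ∎

## IV. DSSPs with a Nearly Maximum Number of Users

In this section, we match Lemma 3 when $\rho$ is small. For two sets of equal size, we call $|A\setminus B|=|B\setminus A|$ their *distance*. Among sets of size about $n/2$, the Gilbert–Varshamov argument removes all distances up to $t$ at a loss of roughly $(n/t)^{2t}$ in the size of the family. To match Lemma 3 we may lose only about $(n/t)^t$.

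### A. Confining the Differences to Small Sets

**Lemma 4.** Let $\mathcal F$ be a family of $w$-subsets of $[n]$, and let $t\ge0$ and $0\le u\le w$ be integers. Put
$$V=\sum_{i=0}^t\frac1{i!}\Big(\frac{nw}{u+1}\Big)^i.$$
There are a subfamily $\mathcal F'$ with $|\mathcal F'|\ge|\mathcal F|/V$, and a $u$-subset $T(A)\subseteq A$ for each $A\in\mathcal F'$, such that
$$A,B\in\mathcal F',\quad|A\setminus B|\le t\quad\Longrightarrow\quad A\setminus B\subseteq T(A).$$

*Proof.* Order all $(w-u)$-subsets of $[n]$ uniformly at random. For $A\in\mathcal F$, let $\mathcal N(A)$ consist of the $(w-u)$-sets $K$ with $|K\setminus A|\le t$. Let $K(A)$ be the first member of $\mathcal N(A)$ in the order. Keep $A$ if $K(A)\subseteq A$, and in that case put $T(A)=A\setminus K(A)$.

Suppose that $A$ and $B$ are kept and have distance at most $t$. Since $K(B)\subseteq B$, we have $K(B)\in\mathcal N(A)$. Likewise $K(A)\in\mathcal N(B)$. Neither of these two sets can strictly precede the other, so $K(A)=K(B)\subseteq B$. Hence $A\setminus B\subseteq T(A)$.

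The set $A$ is kept with probability $\binom wu/|\mathcal N(A)|$. Counting by $i=|K\setminus A|$ gives
$$|\mathcal N(A)|=\sum_{i=0}^t\binom{n-w}i\binom w{u+i}\le\binom wu\sum_{i=0}^t\frac{n^i}{i!}\Big(\frac w{u+1}\Big)^i=\binom wuV.$$
So some order keeps at least $|\mathcal F|/V$ sets. ∎

We now apply the lemma at geometrically decreasing distances. Closer sets require larger weights, but their differences are confined to still smaller sets.

**Theorem 5.** Let $\mathcal F$ be any family of $w$-subsets of $[n]$, and let $1\le t\le n$ and $b\ge2$ be integers. Some subfamily $\mathcal G$ of size
$$|\mathcal G|\ge|\mathcal F|\Big(\frac{enb^5}{t}\Big)^{-bt/(b-1)}\tag{6}$$
admits weights that make it $(t+1)$-separated, with every cost at most $bw/(b-1)$.

*Proof.* For $r\ge0$, let
$$t_r=\lfloor t/b^r\rfloor,\qquad u_r=\lfloor w/b^{2r+2}\rfloor.$$
For each $r$ with $t_r\ge1$ in turn, apply Lemma 4 with parameters $(t_r,u_r)$ to the current family. Let $T_r(A)$ be the resulting sets, and let $\mathcal G$ be the final family. The conclusion of each application remains true in $\mathcal G$. Give $A\in\mathcal G$ the weight function
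$$c_A=\mathbf 1_A+\sum_{r:\,t_r\ge1}b^{r+1}\mathbf 1_{T_r(A)}.$$
Its cost is at most $w+\sum_{r\ge0}wb^{-r-1}=bw/(b-1)$.

To check separation, let $A,B\in\mathcal G$ have distance $d\ge1$. If $d>t$, then $c_A(A\setminus B)\ge d\ge t+1$. Otherwise $t_{r+1}<d\le t_r$ for some $r$. Then $A\setminus B\subseteq T_r(A)$, and so
$$c_A(A\setminus B)\ge b^{r+1}(t_{r+1}+1)>t.$$
The left side is an integer, so it is at least $t+1$.

It remains to bound the loss. For real $X\ge\tau>0$,
$$\sum_{0\le i\le\tau}\frac{X^i}{i!}\le\Big(\frac X\tau\Big)^\tau\sum_{i\ge0}\frac{\tau^i}{i!}=\Big(\frac{eX}\tau\Big)^\tau.$$
At step $r$ we have $w/(u_r+1)\le b^{2r+2}$, so we may take $X=nb^{2r+2}$ and $\tau=t/b^r$. The logarithm of the total loss is at most
$$\sum_{r\ge0}\frac t{b^r}\log\frac{enb^{3r+2}}t=\frac{bt}{b-1}\Big(\log\frac{enb^2}t+\frac{3\log b}{b-1}\Big)\le\frac{bt}{b-1}\log\frac{enb^5}t.$$
This proves (6). ∎

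### B. The Optimal Download

Recall that $\lambda=\log(1/\rho)$ and $\Lambda=\log(N/m)$.

**Theorem 6.** For every $\varepsilon\in(0,\frac12]$ there is $\rho_0>0$ such that, whenever $\rho\le\rho_0$, every $\ell\ge1$ satisfies
$$(1-\varepsilon)\frac n2\Big\lceil\frac\ell{d_+}\Big\rceil\le\frac{C^*}m\le(1+\varepsilon)\frac n2\Big\lceil\frac\ell{d_-}\Big\rceil,\qquad\text{where } d_\pm=1+\Big\lfloor(1\pm\varepsilon)\frac\Lambda\lambda\Big\rfloor.$$

*Proof.* We may assume that $\lambda\ge2$ and that $\lambda$ is large in terms of $\varepsilon$.

For the lower bound, use Lemma 3 with $t=d_+$. Since $t>(1+\varepsilon)\Lambda/\lambda$, we have $(2N/m)^{1/t}\le2\rho^{-1/(1+\varepsilon)}$. By (1), $t\le1+\Lambda\le\rho n$. The bracket in (4) is therefore at least
$$n\big(\tfrac12-\sqrt\rho-2\rho^{\varepsilon/(1+\varepsilon)}\big)\ge(1-\varepsilon)\frac n2.$$

For the upper bound, it suffices by (3) to treat $\ell=d_-$. Let $t=d_--1$, and let $\mathcal F$ consist of all $\lfloor n/2\rfloor$-subsets of $[n]$. If $t=0$, take any $m$ members of $\mathcal F$ with unit weights.

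Before treating $t\ge1$, we record an estimate that holds in both cases. By (1), the identity $\log n=\lambda+\log\Delta$ and the inequality $\log\Delta\le1+\Delta/2$, we have $\Delta\le\Lambda+\lambda+2+\Delta/2$. Also $\Lambda\le2\lambda d_-$. Hence
$$\Delta\le2\Lambda+2\lambda+4\le8\lambda d_-.\tag{7}$$

If $t\ge1$, then $d_-\le2t$, and (7) gives $\log(n/t)\le\lambda+\log(16\lambda)$. Apply Theorem 5 with $b=\lceil\lambda\rceil$. The logarithm of the loss in (6) is at most
$$t\big(\lambda+O(\log\lambda)\big)\le\frac{t\lambda}{1-\varepsilon}\le\Lambda.$$
Thus at least $m$ sets remain. They are $d_-$-separated, and each has cost at most $\frac b{b-1}\cdot\frac n2\le(1+\varepsilon)\frac n2$. ∎

**Corollary 7.**

(a) If $\rho\to0$ and $\rho n/\log n\to\infty$, then
$$D^*=(1+o(1))\frac{\log(1/\rho)}{2\rho}.$$

(b) If $n\to\infty$ and $m=Nn^{-\gamma+o(1)}$ for a fixed non-integer $\gamma>0$, then $D^*=(1+o(1))\,n/(2\lceil\gamma\rceil)$.

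*Proof.* Theorem 6 gives $(1-\varepsilon)n/(2d_+)\le D^*\le(1+\varepsilon)n/(2d_-)$. In case (a), (1) gives $\Lambda\sim\rho n$ and $\lambda\le\log n$. Hence $\Lambda/\lambda\to\infty$ and $d_\pm\sim(1\pm\varepsilon)\rho n/\lambda$. In case (b), $\Delta=O(\log n)$, so $\lambda\sim\log n$ and $\Lambda/\lambda\to\gamma$. For small $\varepsilon$ we then have $d_\pm=\lceil\gamma\rceil$ eventually. In both cases, let $\varepsilon\to0$. ∎

**Remark 1.** These protocols use $\ell=d_-\le n$, and every cost is at most $n$. Secrets of at most $n$ symbols, over any field of size at least $n$, therefore suffice for Corollary 7.

Theorem 5 also has a purely combinatorial consequence. Distinct sets $B_0,\dots,B_{r-1}$ form a *one-sided focal family* if the $r-1$ differences $B_0\setminus B_i$ are pairwise disjoint. Let $f_r(n)$ be the largest size of a family of subsets of $[n]$ that contains no such configuration. Alon and Holzman [14, Corollary 5.3] proved that, for fixed $r\ge3$,
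$$f_r(n)\le\Big(1+\frac{r-2}{(r-1)^{(r-1)/(r-2)}}+o(1)\Big)^n.\tag{8}$$
Improved bounds on $f_r(n)$ were asked for in [15, Section 4].

**Corollary 8.** For all large $r$, and all $n$ large in terms of $r$,
$$\frac{\log f_r(n)}n=1-\frac{\log r+O(\log\log r)}{2r}.$$

*Proof.* The logarithm of the limiting base in (8) is $1-(\log r+O(1))/(2r)$, which gives the upper bound. For the lower bound, apply Theorem 5 to all $\lfloor n/2\rfloor$-sets with
$$b=\lceil\log r\rceil,\qquad t=\Big\lceil\frac{bn}{2(b-1)(r-1)}\Big\rceil.$$
Every cost is less than $(r-1)(t+1)$, so no member has $r-1$ pairwise disjoint differences. By (6), the family has the required size. ∎

## V. DSSPs with an Arbitrary Number of Users

### A. Subexponentially Many Users

When $R$ is small, equal weights suffice. We use the standard greedy packing (see [12], [18]).

**Lemma 9.** For integers $1\le v\le w\le n$, there is a $(w-v+1)$-separated family with at least $\big(vn/(ew^2)\big)^v$ members, each of cost $w$.

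*Proof.* The fraction of $w$-sets that meet a given $w$-set in at least $v$ points is at most $\binom wv(w/n)^v\le\big(ew^2/(vn)\big)^v$. Greedily choose $w$-sets whose pairwise intersections have fewer than $v$ points, and use unit weights. ∎

**Theorem 10.**

(a) For every $\varepsilon\in(0,1]$ there is $R_0>0$ such that, whenever $R\le R_0$, every $\ell\ge1$ satisfies
$$k+\ell-2\le C^*/m\le(1+\varepsilon)(k+\ell).$$

(b) For sufficiently small $R$, we have $1\le D^*\le1+O(\sqrt R)$. If also $m>3n$, then $D^*\ge1+\Omega\big(\sqrt{R/\log(1/R)}\big)$.

*Proof.* (a) The lower bound is Lemma 2. Since $m>\binom n{k-1}\ge2^{k-1}$, we have $k\le2Rn$. We may therefore assume that $n/k$ is large in terms of $\varepsilon$. Put $a=\lceil4/\varepsilon\rceil$ and $L=\lceil2(a+2)/\varepsilon\rceil$.

Suppose first that $\ell\le Lk$. Take $v=\lceil(1+\varepsilon)k\rceil$ and $w=\ell+v-1\le(L+2)k\le n$. Lemma 9 gives at least
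$$\Big(\frac n{e(L+2)^2k}\Big)^{(1+\varepsilon)k}\ge\Big(\frac{en}k\Big)^k\ge\binom nk\ge m$$
members, each of cost $w\le\ell+(1+\varepsilon)k$.

If $\ell>Lk$, use the first case for $\ell_0=ak$ and apply (3). This gives
$$C^*/m\le(a+2)k\Big\lceil\frac\ell{ak}\Big\rceil\le\Big(1+\frac2a\Big)\ell+(a+2)k\le(1+\varepsilon)\ell.$$

(b) Take $v=\lceil\log m\rceil\le2Rn$ and $w=\lfloor\sqrt{vn/(2e)}\rfloor$. For small $R$ we have $2v\le w\le n$ and $v/w=O(\sqrt R)$. Lemma 9 gives at least $2^v\ge m$ members, so $D^*\le w/(w-v+1)=1+O(\sqrt R)$. The bound for $m>3n$ is proved in the Appendix. ∎

### B. All Parameters

**Theorem 11.** For all $n$, all $2\le m\le N$ and all $\ell\ge1$,
$$\frac{C^*}m=\Theta\Big(k+\frac\ell\rho\log\frac2\rho\Big),\qquad\text{and hence}\qquad D^*=\Theta\Big(\frac1\rho\log\frac2\rho\Big).$$
The implied constants are absolute.

*Proof.* We start with the lower bound. Lemma 2 gives $C^*/m\ge\max\{\ell,k/2\}$, which suffices when $\rho>2^{-10}$. If $\rho\le2^{-10}$, take $t=\lceil\Delta/\lambda\rceil$. By (1), $\lambda\le\log n\le2\Delta$, so $t\le2\Delta/\lambda$. Also $(2N/m)^{1/t}\le2^{\Delta/t}\le1/\rho$. Since $\lambda\ge10$, the bracket in (4) divided by $t$ is at least
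$$\frac{15\lambda}{64\rho}-\frac1\rho\ge\frac\lambda{8\rho}.$$
Hence $C^*/m\ge\ell\lambda/(8\rho)$. Together with $C^*/m\ge k/2$, this proves the lower bound.

For the upper bound, fix $\rho_0$ and $R_0$ from Theorems 6 and 10 with $\varepsilon=\frac12$. If $R\le R_0$, use Theorem 10(a). Otherwise $R_0<R\le h(k/n)$, so $n=O(k)$. There are then two cases.

- If $\rho\le\rho_0$, Theorem 6 and (7) give $C^*/m\le n+n\ell/d_-\le n+8\ell\lambda/\rho$.
- If $\rho>\rho_0$, put $m'=\lceil2^{(1-\rho_0)n}\rceil\ge m$. For $n$ above an absolute constant, $m'\le N$ and $1-(\log m')/n$ lies in $[\rho_0/2,\rho_0]$. The previous bound for $m'$ and monotonicity give $C^*/m=O(n+\ell)$. For bounded $n$, weight $\ell$ on $m$ distinct $\lfloor n/2\rfloor$-sets gives $C^*/m=O(\ell)$. ∎

At a fixed rate the bounds can be made explicit. Let $Z(p)=\log\big(1+(1-p)p^{p/(1-p)}\big)$. This is the capacity of the Z-channel that turns a $1$ into a $0$ with probability $p$, and it decreases strictly from $1$ to $0$.

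**Proposition 12.** Suppose that $n\to\infty$ and $R\to R_1\in(0,1)$. Define $p\in(0,1)$ and $\delta\in(0,\frac12)$ by $Z(p)=R_1=1-h(\delta)$. Then
$$1/p-o(1)\le D^*\le1/\delta+o(1).$$

*Proof.* Fix $p'\in(p,1)$, and delete each element of $A_j$ independently with probability $p'$. By Markov's inequality, the deleted weight is less than $\ell$ with probability at least $1-p'|c_j|/\ell$. In that event the remaining set is an own subset, and it identifies $j$. The access sets therefore form a code for the Z-channel with average success probability at least $1-p'D$. Since $R_1>Z(p')$, the strong converse for discrete memoryless channels [19] forces the success probability to tend to zero. Let $p'$ decrease to $p$.

For the upper bound, fix $\delta'\in(0,\delta)$ and put $t=\lfloor\delta'n/2\rfloor$. At most $2^{nh(\delta')}$ sets of size $\lfloor n/2\rfloor$ lie within distance $t$ of a given one. For large $n$, a greedy choice gives $m$ such sets at pairwise distances greater than $t$. Unit weights and $\ell=t+1$ give $D\le1/\delta'$. Let $\delta'$ increase to $\delta$. ∎

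For example, with $m=\lceil2^{n/2}\rceil$ users and large $n$, we have $3.2\le D^*\le9.1$. One-symbol secrets require a normalized download of about $0.11n$.

## VI. DSSPs with Nearly Optimal Storage Overhead

The protocol of Lemma 1 has $\mathrm{SO}=D$, which can be far above the lower bound $\mathrm{SO}\ge1$. In this section, we reduce the storage while keeping the download. Under weak secrecy, we can reuse random seeds as in [3, Section IV-A].

**Theorem 13.** For all $n$, $2\le m\le N$ and $\ell\ge1$, some weakly secure DSSP has $C=C^*$ and $\mathrm{SO}\le1+n/m$.

*Proof.* Take an optimal $\ell$-separated family. All its weights are at most $\ell$, since truncating a weight at $\ell$ preserves (2). Store $\ell$ independent uniform seed symbols at each node.

Assign the coordinates of $x_j$ to nodes as in Lemma 1, and mark any $\ell$ of them. Set the unmarked coordinates at node $i$ equal to distinct seed symbols of that node. The coset equation $H_jx_j=s_j$ then determines the marked coordinates. Store these at their nodes.

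The map from seeds and secrets to the $(n+m)\ell$ stored symbols is a bijection, so the stored symbols are independent and uniform. The word $x_j$ consists of distinct stored symbols. For $j'\ne j$, at least $\ell$ of them lie outside $A_{j'}$. Hence $s_j=H_jx_j$ is uniform given $y_{A_{j'}}$. ∎

Under perfect secrecy, we use a given DSSP to distribute one-time pads, each of which serves several users.

**Lemma 14.** Suppose that a perfectly secure DSSP has $n$ nodes, $m$ users, normalized download $D$ and storage overhead $\sigma$. For every integer $g\ge2$, there is a perfectly secure DSSP with $n+g$ nodes, $gm$ users, normalized download $D+1$ and storage overhead $1+\sigma/g$.

*Proof.* Run the given DSSP on independent uniform pads $z_1,\dots,z_m$. Index the new users by $(a,j)\in[g]\times[m]$, and give user $(a,j)$ the access set $A_j\cup\{n+a\}$. Node $n+a$ stores $s_{a,j}+z_j$ for all $j\in[m]$. User $(a,j)$ recovers $z_j$ and downloads $s_{a,j}+z_j$. The stated download and storage follow.

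The content $y_{A_j}$, the tuple $(z_{j'})_{j'\ne j}$ and the tuple of all secrets are mutually independent. Moreover, $z_j$ is a function of $y_{A_j}$. Given $y_{A_j}$ and all secrets, the entries $s_{a,j'}+z_{j'}$ with $j'\ne j$ are therefore jointly uniform. Thus the law of the view of user $(a,j)$, given all secrets, depends only on $s_{a,j}$. Since the secrets are independent, perfect secrecy follows. ∎

**Theorem 15.** Suppose either that $R\to0$, or that $\rho\to0$ and $\rho n/\log n\to\infty$. Then, for suitable secret lengths, there are perfectly secure DSSPs with $n$ nodes and $m$ users such that
$$D=(1+o(1))D^*\qquad\text{and}\qquad\mathrm{SO}=1+o(1).$$

*Proof.* If $R\to0$, Lemma 1 and Theorem 10(b) give $\mathrm{SO}=D\to1$.

In the second regime, put
$$g=\big\lceil\sqrt{\Delta/\log n}\,\big\rceil,\qquad r=\lceil2\lambda\rceil,\qquad n'=n-rg,\qquad m'=\lceil m/g^r\rceil.$$
Then $g\to\infty$, and $rg=o(\Delta)$ because $\lambda\le\log n$. Also $\Delta-rg\le n'-\log m'\le\Delta$. So the pair $(n',m')$ is eventually feasible, and its parameter $\rho'$ satisfies $\rho'\sim\rho$. By Corollary 7(a) and Lemma 1, it has a perfectly secure DSSP whose normalized download and storage overhead both equal some $D'\sim\lambda/(2\rho)$.

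Apply Lemma 14 $r$ times. The result has $n$ nodes, $g^rm'$ users and normalized download $D'+r\sim D^*$. Since $g^r\ge\rho^{-2}$, its storage overhead is at most
$$\frac g{g-1}+\frac{D'}{g^r}\le\frac g{g-1}+\rho^2D'=1+o(1).$$
Finally, $m\le g^rm'\le m+2^{rg}=(1+o(1))m$. Remove the surplus users, and treat their secrets as randomness of the dealer. This increases $D$ and SO by factors of at most $1+o(1)$. ∎

## VII. Conclusion and Future Work

We determined the communication complexity of distributed multi-user secret sharing up to an absolute constant factor for all parameters. We also found its leading constant for long secrets in the regimes of Corollary 7 and Theorem 10. When the number of users is close to the maximum, user-dependent weights remove the first-order gap between the Gilbert–Varshamov construction and the packing bound.

Three questions remain open.

- The leading constant is unknown for fixed $R\in(0,1)$.
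- Theorem 6 does not describe the transitions near the jumps of $d_\pm$, such as integer $\gamma$ in Corollary 7(b).
- The two bounds on $D^*-1$ in Theorem 10(b) differ by a factor of $\sqrt{\log(1/R)}$. This resembles the logarithmic gap between the classical bounds for cover-free families [12], [13].

## Appendix

We prove the last claim of Theorem 10(b). Let $m>3n$, and consider an $\ell$-separated family with $D\le1+\eta$, where $0<\eta\le1/40$. It suffices to show that $R=O(\eta^2\log(1/\eta))$.

Put $\mu_j=c_j/\ell$ and $\eta_j=|\mu_j|-1\ge0$. By (2), $\mu_j(A_{j'})\le\eta_j$ for $j'\ne j$. Hence every subset of $A_j$ whose $\mu_j$-weight exceeds $\eta_j$ is an own subset. Let $p_i$ be the fraction of access sets that contain node $i$. Then
$$\sum_i\mu_j(i)p_i=\frac1m\sum_{j'\in[m]}\mu_j(A_{j'})\le\eta_j+\frac1m.\tag{9}$$

Let $\theta=6\eta+2/m$ and $B_j=\{i\in A_j:p_i\le\theta\}$. The average of $|B_j|$ is $\sum_{i:\,p_i\le\theta}p_i\le\theta n$, and the average of $\eta_j$ is at most $\eta$. So at least $m/3$ users satisfy both $\eta_j\le3\eta$ and $|B_j|\le3\theta n$. For each of them, (9) gives $\mu_j(A_j\setminus B_j)\le\frac12$, and hence $\mu_j(B_j)\ge\frac12$.

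Put $v=\lfloor18\eta\theta n\rfloor+1$. For each such user, take the $v$ heaviest elements of $B_j$, or all of $B_j$ if it has fewer. Their weight is at least
$$\min\Big\{\frac12,\frac v{6\theta n}\Big\}>3\eta,$$
so they form an own subset. We obtain at least $m/3$ distinct nonempty sets of size at most $v$.

Since $m/3>n$, we must have $v\ge2$. Therefore
$$1\le18\eta\theta n=108\eta^2n+\frac{36\eta n}m\le108\eta^2n+\frac12.$$
It follows that $108\eta^2n\ge\frac12$, and then $v\le36\eta\theta n\le432\eta^2n\le n/2$. Counting the sets of size at most $v$ gives $m/3\le2^{nh(432\eta^2)}$. The conditions $3n<m\le N$ force $m>9$, so $m/3\ge\sqrt m$. Thus
$$R\le2h(432\eta^2)=O\big(\eta^2\log(1/\eta)\big).\qquad∎$$
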